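# The leader's problem in competitive location and pricing on a line: $\Sigma_2^p$-completeness and approximability

Claude

*Autonomous unpublished manuscript*

*Keywords:* Pricing; Location; Multi-level programming; Polynomial hierarchy; Approximation algorithms

**Abstract.** A leader prices $k$ facilities on a line. A follower then opens and prices facilities at sites of its own, and $n$ customers buy where price plus distance is least. Arbib, Pınar and Tonelli solved this game in polynomial time for $k=1$, and proved that the follower's problem is $\mathcal{NP}$-hard for $k=2$.

We classify the leader's problem for every fixed $k\ge2$, with data written in binary. Deciding whether the leader can earn more than a given amount is $\Sigma_2^p$-complete, in both the optimistic and the pessimistic version, even without opening costs. Without opening costs, the problem can be approximated in polynomial time within $k(\ln n+2)$, but not within $(1-\varepsilon)\ln n$ unless $\mathcal P=\mathcal{NP}$. If just one site of the follower has an opening cost, it is already $\Sigma_2^p$-complete to decide whether the leader can earn anything.

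## 1. Introduction

This paper deals with the three-level location and pricing game of Arbib, Pınar, and Tonelli (2020). The market consists of $n$ customers along a road. Firm A, the leader, announces a price at each of its $k$ facilities. Firm B observes these prices, selects some of its candidate sites, possibly at a cost, and prices them. Each customer then takes the best offer, transportation included.

Arbib et al. found that tractability ends at the leader's second facility. They give polynomial algorithms for both firms when $k=1$. Their Theorem 13 shows that an optimal reaction of Firm B is $\mathcal{NP}$-hard to compute when $k=2$, even with no opening costs.

In that theorem the leader's prices are fixed by the reduction. It therefore leaves open the complexity of the full game, where the leader may choose other prices, and it does not address approximation. Our contribution consists of three results.

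(i) For every fixed $k\ge2$, the decision version of the three-level problem, optimistic or pessimistic, is $\Sigma_2^p$-complete even with no opening costs (Theorem 10 of Section 6.2). The second facility thus takes the game from polynomial time to the second level of the polynomial hierarchy.

(ii) With no opening costs, the leader can compute in polynomial time prices whose revenue is within a factor $k(\ln n+2)$ of the optimum (Theorem 6 of Section 5). For every fixed $k\ge2$, the factor $(1-\varepsilon)\ln n$ is unattainable unless $\mathcal P=\mathcal{NP}$ (Theorem 14 of Section 6.3). For fixed $k\ge2$ the best ratio is then $\Theta(\log n)$.

(iii) For every fixed $k\ge2$, if a single site of Firm B has a positive opening cost, it is $\Sigma_2^p$-hard to tell an optimum of $0$ from one of at least $1/4$ (Theorem 16 of Section 6.4).

Like the reduction of Arbib et al., ours use numbers written in binary. We do not claim strong hardness.

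Section 2 discusses related work, and Section 3 states the model. Section 4 collects elementary properties of the follower's reactions. The algorithm is in Section 5, the lower bounds are in Section 6, and Section 7 concludes.

## 2. Literature review

Price competition on a line goes back to Hotelling (1929). Its computational side touches two lines of research: pricing against fixed competitors, and multi-level optimization.

In the first, one seller faces customers whose alternatives are given. Guruswami et al. (2005) prove $\mathcal{APX}$-hardness and give a logarithmic approximation for unit-demand envy-free pricing. Briest, Hoefer, and Krysta (2012) obtain logarithmic ratios for network pricing by using a single price. Vinci and Bilò (2014) study fuel stations on a road network, and Panin and Plyasunov (2014) classify bilevel problems that combine location with pricing. These models are counterparts of the problem of Firm B. Our algorithm borrows the harmonic-sum estimate that underlies single-price algorithms. The quantity to which we apply it is different, since our seller faces a rival who reacts by solving an $\mathcal{NP}$-hard problem.

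In the second line, Jeroslow (1985) relates multi-level programs to the polynomial hierarchy. Competitive location is $\Sigma_2^p$-hard in the plane (Davydov, Kochetov, & Plyasunov, 2014), and in a model where location is followed by Bertrand pricing (Kononov, Panin, & Plyasunov, 2019). Building on Böhnlein, Schaudt, and Schauer (2023), Grüne, Henke, Rotenberg, and Wulf (2026) prove $\Sigma_2^p$-completeness of Stackelberg pricing for many $\mathcal{NP}$-complete follower problems. In these results the leader makes an unbounded number of choices. Sugishita and Carvalho (2026) obtain $\Sigma_2^p$-completeness with a fixed number of leader variables, but their follower solves a general integer program. Here the leader needs only two prices, and the instance is a set of points on a line.

Two of our reductions start from a problem of Eggermont and Woeginger (2013), which Caprara, Carvalho, Lodi, and Woeginger (2014) applied to bilevel knapsack problems. From Arbib et al. (2020), the closest work, we take the decomposition of revenue into price differences and the encoding of a knapsack item by two consecutive sites.

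## 3. General assumptions and problem statement

The model is that of Arbib et al. (2020) on the line. We identify sites with their abscissae. The sets $F_A$ and $F_B$ of the two firms' sites are finite, non-empty and disjoint, and $k=|F_A|$. The customers are at $p^1,\dots,p^n$, and may share a position with one another or with a site. All data are rational and written in binary. We set $(u)_+=\max\{u,0\}$ and $H_n=1+\frac12+\dots+\frac1n$.

### 3.1. Firms' decisions

Firm A holds a facility at every $a\in F_A$, at no cost, and chooses its price $\alpha_a$. Firm B answers with a *reaction*: a set of sites to open, and a price $\pi_b$ for each open site $b$. Opening $b$ costs $c_b\ge0$, and $b$ is *free* if $c_b=0$. The *utility* of Firm B is its revenue minus its opening costs.

**Assumption 1.** The feasible prices are the non-negative real numbers.

### 3.2. Customers' decisions

**Assumption 2.** Each customer buys one unit from a *cheapest* open facility, that is, one minimizing price plus distance.

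**Assumption 3.** A tie between the firms goes to Firm B. A tie within a firm goes to the nearest facility.

Thus a customer pays Firm B the highest price among those of its cheapest facilities that belong to B. If there is no such facility, it pays B nothing.

### 3.3. Problem statement

**Problem 1.** Given $\alpha$, find a reaction of maximum utility.

An optimal reaction exists. Indeed, payments to B are upper semicontinuous in $\pi$ by Assumption 3, and Proposition 1 below confines prices to a compact set.

Optimal reactions may give Firm A different revenues. Fix a *selection rule* that picks one optimal reaction for each $\alpha$, and let $A(\alpha)$ be the resulting revenue of Firm A. The *optimistic* rule maximizes this revenue and the *pessimistic* rule minimizes it.

**Problem 2.** Maximize $A(\alpha)$. We write $\mathrm{OPT}=\sup_\alpha A(\alpha)$.

Our algorithm and all our hardness proofs hold for every selection rule. This includes rules that pick a non-dominated price vector, as Arbib et al. require. Membership in $\Sigma_2^p$ is proved for the optimistic and pessimistic rules.

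## 4. Metric properties on the line

Fix $\alpha$ and a reaction, and let $\kappa(p)$ be the least total cost available at point $p$. The function $\kappa$ is 1-Lipschitz.

**Definition 1.** A reaction is *regular* if $|\pi_b-\pi_{b'}|\le|b-b'|$ and $\pi_b\le\alpha_a+|a-b|$ for all open $b,b'\in F_B$ and all $a\in F_A$.

On a line, it suffices to check the first condition for consecutive open sites, and the second for the nearest open site on each side of $a$.

**Proposition 1.** *Given a reaction, open any further sites and price every open site $b$ at $\kappa(b)$. The new reaction is regular, and no customer pays B less than before. If the given reaction is optimal and the added sites are free, then the new one is optimal and gives A the same revenue.*

**Proof.** Regularity follows from the definition of $\kappa$. No price increases, and $\kappa(b)+|p-b|\ge\kappa(p)$, so $\kappa$ is unchanged. A site that was cheapest for some customer already had price $\kappa(b)$, and it remains cheapest. Hence no payment to B decreases.

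Suppose a customer of A moves to $b$. Then $\kappa(b)>0$: otherwise $b$ was already open at price $0$, and the customer would have chosen B before. So the revenue of B strictly increases. This is impossible if the given reaction is optimal and the added sites are free. □

From now on, optimal reactions are taken to be regular, with all free sites open. The reactions we compare them with need not have this form.

**Proposition 2.** *In a regular reaction, the closed interval between a customer and its facility contains no other open site of B.*

**Proof.** Such a site would be at least as cheap by regularity, and would win the tie. □

To *discount* a set of open sites by $\delta\ge0$ is to replace each of their prices $\pi_b$ by $(\pi_b-\delta)_+$. This preserves the 1-Lipschitz condition within the set.

**Proposition 3.** *After a discount by $\delta$, a customer previously served by a discounted site pays B at most $\delta$ less than before.*

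**Proof.** This is clear if the old payment was below $\delta$. Otherwise the price of its site falls by $\delta$ and no price falls by more, so that site remains cheapest. □

## 5. One-dimensional metric problem, approximation for $c_b=0$

In this section all sites are free. Fix $a\in F_A$ and put the origin at $a$. By *solo pricing at $t$* we mean that $\alpha_a=t$, and that the other prices of A are so high that $a$ is cheaper than those facilities at every point. We first compute a demand curve for solo pricing. We then show that the area under this curve bounds the revenue of $a$ under any price vector.

Let $d^+$ be the distance from $a$ to the nearest site of B on its right. Define
$$n^+(z)=|\{i:p^i\ge z\}|,\qquad B^+(t)=\max_{0<z\le d^+}(t-d^++2z)\,n^+(z).\tag{1}$$
Define $d^-$, $n^-$ and $B^-$ by reflection. If B has no site on one side, the corresponding function is zero, and we omit all conditions concerning that side.

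The maximum in (1) is attained at $d^+$ or at a customer position. So $B^+$ is convex, piecewise linear and non-negative for $t\ge0$. Its right derivative is the largest $n^+(z)$ over the maximizers $z$. Using right derivatives, set
$$s(t)=n-(B^++B^-)'(t).$$
This is a non-increasing, right-continuous step function with values in $\{0,\dots,n\}$. Let $t^*\in[0,\infty]$ be the supremum of the $t\ge0$ for which
$$\int_{d^+}^{t}s\le B^+(d^+)\quad\text{and}\quad\int_{d^-}^{t}s\le B^-(d^-).\tag{2}$$
The integrals are oriented, so (2) holds at $t=0$.

**Lemma 4.** *(Solo pricing) If $0\le t<t^*$, every optimal reaction to solo pricing at $t$ leaves at least $s(t)$ customers to $a$.*

**Proof.** Assume $s(t)\ge1$. By right-continuity, both inequalities (2) are then strict at $t$. Let $x$ and $y$ be the prices at $d^+$ and $-d^-$.

We first reduce to these two sites, as in Section 5.1 of Arbib et al. Let $d^+=b_0<b_1<\cdots$ be the sites on the right, and let $\Delta_j=\pi_{b_j}-\pi_{b_{j-1}}$. By Proposition 2, the number $\nu_j$ of customers served at $b_j$ or beyond depends only on $\Delta_j$. The customers in $[d^+,\infty)$ pay
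$$x\,n^+(d^+)+\sum_{j\ge1}\Delta_j\,\nu_j(\Delta_j).$$
Each term of the sum is maximized at some $\Delta_j\ge0$, and these choices are feasible whatever $x$ is. The same holds on the left. Hence $(x,y)$ is a best regular reaction among those that open only $d^+$ and $-d^-$. Consider such a two-site reaction, and let $t'=\min\{x+d^+,y+d^-\}$.

Suppose $t'>t$. Write $x=t-d^++2z$ and $y=t-d^-+2z'$, with $0<z\le d^+$ and $0<z'\le d^-$. The right site serves exactly the customers at $p\ge z$, and the left site those at $p\le-z'$. The best revenue in this case is therefore $B^+(t)+B^-(t)$. It is attained with non-negative prices: a maximizer in (1) with a negative price must have value $0$, and can be replaced by $z=d^+$.

Suppose instead $t'\le t$. By symmetry assume $t'=x+d^+$, and assume $x\ge y$ if also $t'=y+d^-$. If $y\le x$, the revenue is at most $nx$. Otherwise $y=t'-d^-+2z'$ with $0<z'\le d^-$, and only customers at $p\le-z'$ use the left site. The revenue is then at most $nx+(d^+-d^-+2z')\,n^-(z')$. In either event it is at most
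$$n(t-d^+)+B^-(d^+)=B^+(t)+B^-(t)+\int_{d^+}^ts-B^+(d^+)<B^+(t)+B^-(t).$$

So an optimal reaction falls in the first case, and $z,z'$ are maximizers. Firm B then serves $n^+(z)+n^-(z')\le n-s(t)$ customers. □

**Lemma 5.** *(Area) For every price vector of A and every optimal reaction, the revenue of facility $a$ is at most $\int_0^{t^*}s$.*

**Proof.** Let $a$ serve $m\ge1$ customers at price $\alpha_a>0$. Every site of B then costs more than $\alpha_a$ at the origin, since otherwise it would be at least as cheap as $a$ everywhere. So the price at $d^+$ is $x=\alpha_a-d^++2z$ with $0<z\le d^+$. The sites of B on the right serve only customers at $p\ge z$, and those on the left only customers at $p<0$. All customers of $a$ are at $p<z$.

Take $z'\in[0,z)$ with $x'=\alpha_a-d^++2z'\ge0$, and discount all sites on the right by $x-x'$. At points $p<0$ they are still no cheaper than $a$, so the customers of the left sites pay no less. By Proposition 3, B loses at most $(x-x')\,n^+(z)$ on its former customers. We use this deviation twice.

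First, we claim that
$$s(t)\ge m\qquad\text{for }0\le t<\alpha_a.\tag{3}$$
Let $a$ have a customer at $\bar p>0$, and let $0<z'\le\bar p$. Then $n^+(z')>n^+(z)$. We show that $z'$ is not a maximizer in (1) at any $t<\alpha_a$. If $x'<0$, its value is negative and we are done.

If $x'\ge0$, apply the deviation. Since $a$ is cheapest at $\bar p$, we have $\kappa(z')=\alpha_a+z'$. For $p\in[z',z)$ it follows that
$$\kappa(p)\ge\alpha_a+2z'-p=x'+d^+-p.$$
So site $d^+$ becomes cheapest for the $n^+(z')-n^+(z)$ customers in $[z',z)$. Each now pays B at least $x'$, and none paid B before. Optimality gives $x'n^+(z')\le x\,n^+(z)$. Subtracting $\alpha_a-t>0$ from both prices makes this inequality strict, so $z'$ is not a maximizer.

The same argument applies on the left. Hence the derivative of $B^++B^-$ at $t$ counts no customer of $a$, which proves (3).

If $\alpha_a\le t^*$, the lemma follows from (3). Otherwise one of the inequalities (2), say the first, is tight at $t^*$. Then $t^*\ge d^+$, since otherwise (3) would make its left side negative.

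Now apply the deviation with $z'=0$, so that $x'=\alpha_a-d^+>0$. Site $d^+$ becomes cheapest for all $m$ customers of $a$. By optimality,
$$m(\alpha_a-d^+)\le2z\,n^+(z)\le B^+(d^+)=\int_{d^+}^{t^*}s.$$
By (3), $md^+\le\int_0^{d^+}s$. Adding the two inequalities completes the proof. □

**Theorem 6.** *With no opening costs, one can compute in polynomial time prices $\alpha$ such that $A(\alpha)\ge\mathrm{OPT}/(k(\ln n+2))$, and decide whether $\mathrm{OPT}>0$. Here $k$ may be part of the input.*

**Proof.** For each $a\in F_A$ and $m=1,\dots,n$, let
$$t_m(a)=\sup\{t\in[0,t^*):s(t)\ge m\},$$
with $\sup\emptyset=0$. These numbers are finite, because $t^*<\infty$ if $s$ never vanishes. They are computed in polynomial time from the upper envelopes (1) and the piecewise linear conditions (2).

Let $\Lambda=\max_{a,m}m\,t_m(a)$. For each $a$,
$$\int_0^{t^*}s=\sum_{m=1}^nt_m(a)\le H_n\Lambda .$$
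Lemma 5 gives $\mathrm{OPT}\le kH_n\Lambda$. In particular, $\mathrm{OPT}=0$ if $\Lambda=0$.

If $\Lambda>0$, take a maximizing pair $(a,m)$ and use solo pricing at $t_m(a)H_n/(H_n+1)$. By Lemma 4 the revenue is at least $\Lambda H_n/(H_n+1)>0$. The ratio is at most $k(H_n+1)\le k(\ln n+2)$. □

*Simple numerical example.* For the data in Table 1 of Arbib et al., $d^+=6$, $d^-=5$, and
$$B^+(t)=\max\{6(t-4),\,5(t-2),\,4(t+4),\,3(t+6)\},\qquad B^-(t)=\max\{7(t+3),\,6(t+5)\}.$$
The function $s$ takes the values $4,3,2,0$ on $[0,2)$, $[2,9)$, $[9,20)$, $[20,\infty)$, and $t^*=\infty$. So $\Lambda=40$, which is the optimum they find. The area is $51$. By Lemma 5, further facilities of A could never raise the revenue of this one above $51$.

## 6. One-dimensional metric problem, $|F_A|>1$

Throughout this section $k\ge2$ is fixed. The three reductions share one component, which we describe first.

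### 6.1. Links

Take $K$ items with positive weights $q_i$ and costs $g_i$, offsets $\omega_1,\dots,\omega_M$, and a bound $P>0$. Assume $g_i<Mq_i$ for all $i$. Define
$$D(t)=\min_{z\in\{0,1\}^K}\Big\{g\cdot z+\sum_{l=1}^M(t-\omega_l-q\cdot z)_+\Big\},\qquad\Phi(x,y)=(K+M)x-D(x-y).$$
The function $D$ is non-decreasing and $M$-Lipschitz, so $\Phi$ is non-decreasing in both arguments.

The *link* with these data is the following arrangement of free sites of B and $K+M$ customers, up to translation.

- There are sites $b_0=0$ and $b_i=b_{i-1}+\ell_i$ for $i=1,\dots,K$, where $\ell_i=(M+K-i+1)q_i-g_i>q_i$. There is a customer at each point $b_i-q_i/2$.
- Let $E=b_K+P+\max_l|\omega_l|$. For each $l$ there is a customer at $E-\omega_l/2$, and each of these positions holds a site.
- There is a last site at $2E$.

The first group is the knapsack encoding of Arbib et al. We call $0$ and $2E$ the *ends* of the link. Nothing else will be placed between them.

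**Lemma 7.** *(Link) There is a constant $C_0$, depending only on the link, with the following properties.*

*(i) In a regular reaction that opens the link with end prices $x$ and $y$, its customers pay at most $C_0+\Phi(x,y)$.*

*(ii) Let $x,y\ge0$ and $x-y\le P$. The link has non-negative 1-Lipschitz prices, equal to $x$ at the left end and at most $y$ at the right end, such that its customers pay $C_0+\Phi(x,y)$ in any regular reaction using them. If also $y-x\le P$, the right end has price exactly $y$.*

**Proof.** Let $\Delta_i=\pi_{b_i}-\pi_{b_{i-1}}$. By Proposition 2, the customer at $b_i-q_i/2$ buys at $b_{i-1}$ or $b_i$. It buys at $b_i$ exactly when $\Delta_i\le\ell_i-q_i$. Put $z_i=1$ in this case and $z_i=0$ otherwise, so that $\Delta_i\le\ell_i-q_iz_i$. The first $K$ customers pay
$$Kx+\sum_i(K-i+z_i)\Delta_i\ \le\ Kx+\sum_i(K-i)\ell_i+M\,q\cdot z-g\cdot z.$$
Moreover $\pi_{b_K}\le x+b_K-q\cdot z$. The customer at $E-\omega_l/2$ buys where it stands. By regularity it pays at most
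$$\min\Big\{x-q\cdot z+E-\frac{\omega_l}2,\ y+E+\frac{\omega_l}2\Big\}=E-\frac{\omega_l}2+x-q\cdot z-(x-y-\omega_l-q\cdot z)_+ .$$
Summing proves (i), with $C_0=\sum_i(K-i)\ell_i+\sum_l(E-\omega_l/2)$.

For (ii), take $z$ attaining $D(x-y)$ and set $\Delta_i=\ell_i-q_iz_i$. Then $x\le\pi_{b_K}\le x+b_K$. Price each site $b>b_K$ at
$$\min\{\pi_{b_K}+b-b_K,\ y+2E-b\}.$$
Since $x-y\le P$, this expression equals $\pi_{b_K}$ at $b=b_K$, so the prices are 1-Lipschitz. All the bounds above hold with equality. At $b=2E$ the expression is at most $y$, and it equals $y$ if $y-x\le P$. □

A link is *capped* if to its right there are only $k-1$ sites of A, the nearest at distance $1$. These sites sell nothing, by Proposition 2. They matter only through the least total cost $y$ that they offer at the right end, and Firm A can give $y$ any value in $[1,\infty)$. Regularity with respect to them means that the right end has price at most $y$. For a capped link with left price $x$, the revenue is therefore at most $C_0+\Phi(x,y)$, and this amount is attainable if $0\le x\le P$.

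### 6.2. Problem 2 with $c_b=0$: exact solution

In SUBSET-SUM-INTERVAL we are given positive integers $q_1,\dots,q_{K-1}$, $R$ and $r\le K-1$. The instance is *positive* if some integer in $[R,R+2^r)$ is not the sum of a subset of the $q_i$. Deciding this is $\Sigma_2^p$-complete (Eggermont & Woeginger, 2013).

Append the number $q_K=U=R+2^r$, which creates no new sum below $U$. Let $S$ be the set of subset sums of $q_1,\dots,q_K$, and let $\rho(t)$ be the distance from $t$ to $S$. Put $Q=\sum_iq_i$ and $\mu=K+1$.

In a positive instance, let $\sigma-1$ be the largest integer of $[R,U]$ outside $S$. Then
$$R+1\le\sigma\le U,\qquad\rho(\sigma)=0,\qquad\rho(\sigma-1)=1.\tag{4}$$
In a negative instance,
$$\rho(t-1)\le\rho(t)\qquad\text{for }R+\tfrac12\le t\le U+1,\tag{5}$$
because $\rho(t-1)$ is then the distance from $t$ to the nearest integer.

The *standard link* has $g=q$, $M=2$ and both offsets equal to $\omega$. Since $v+2(u-v)_+=u+|u-v|$, it satisfies
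$$\Phi(x,y)=\omega+\mu x+y-\rho(x-y-\omega).\tag{6}$$

Now set
$$d_1=Q+\tfrac12,\quad d_2=Q,\quad\beta_1=(2\mu+1)d_1,\quad\beta_2=3d_2,\quad T=\beta_1+\beta_2,$$
$$\bar\alpha_1=\beta_1+\tfrac{U+1}2,\qquad\bar\alpha_2=\beta_2-\tfrac{2R+1}4 .$$
Both $\bar\alpha_j$ lie in $(0,T)$. The instance of Problem 2 is as follows.

- There is a standard link with $\omega=\beta_1-\beta_2+\frac12$ and $P=2T$.
- Firm A has a site $a_1$ at distance $d_1$ to the left of the link, and a site $a_2$ at distance $d_2$ to its right. Customer $j$ stands at $a_j$, for $j=1,2$.
- Firm B has a free site $o_1$ at distance $\bar\alpha_1$ to the left of $a_1$, and a free site $o_2$ at distance $\bar\alpha_2$ to the right of $a_2$.
- The other $k-2$ sites of A lie to the right of $o_2$.

By Proposition 2, Firm A can sell only to customers 1 and 2, each at the site where it stands. Write the prices there as $\alpha_j=\beta_j+\xi_j$, and let $t=\xi_1-\xi_2$.

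Regularity bounds the end price next to $a_j$ by $\alpha_j+d_j$. The link serves customer $j$ only if that price is at most $\alpha_j-d_j$. When $o_1$ and $o_2$ sell nothing, Lemma 7(i) and (6) give the bounds of Table 1.

**Table 1.** Utility of B, minus $C_0+\omega+\mu(\alpha_1+d_1)+\alpha_2+d_2$.

| Link serves | Largest end prices | Upper bound |
|---|---|---|
| neither customer | $\alpha_1+d_1,\ \alpha_2+d_2$ | $-\rho(t)$ |
| customer 1 only | $\alpha_1-d_1,\ \alpha_2+d_2$ | $\xi_1-\rho(t-2Q-1)$ |
| customer 2 only | $\alpha_1+d_1,\ \alpha_2-d_2$ | $\xi_2-\rho(t+2Q)$ |
| both customers | $\alpha_1-d_1,\ \alpha_2-d_2$ | $\xi_1+\xi_2-\rho(t-1)$ |

Suppose $\alpha_j\le\bar\alpha_j$ for $j=1,2$. Then the listed prices are at most $P$, and the $k-2$ extra sites are dearer than $a_2$ at every point $p\le a_2$. By Lemma 7(ii), each row with non-negative end prices is attained by opening the link alone.

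**Lemma 8.** *If the instance is positive, then $\mathrm{OPT}\ge T+\frac14$.*

**Proof.** Take $\sigma$ from (4), and set $\xi_1=\frac18+\frac\sigma2$ and $\xi_2=\frac18-\frac\sigma2$. Then $t=\sigma$ and $0<\alpha_j<\bar\alpha_j$, so $o_1$ and $o_2$ cannot sell. The first row of Table 1 is attained and equals $0$. The second equals $\frac32\sigma-2Q-\frac78<0$, the third is at most $\xi_2<0$, and the fourth equals $-\frac34$. Every optimal reaction thus leaves both customers to A, which earns $T+\frac14$. □

**Lemma 9.** *If the instance is negative, then $\mathrm{OPT}\le T$.*

**Proof.** If an optimal reaction leaves customer $j$ to A, then $\alpha_j\le\bar\alpha_j$. Otherwise B could reprice the idle site $o_j$ at $\alpha_j-\bar\alpha_j>0$. That site would cost every customer the same as $a_j$, so B would gain customer $j$ and lose nothing.

Suppose A earns more than $T$. Since $\bar\alpha_j<T$, it serves both customers. Hence
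$$\xi_1+\xi_2>0,\qquad\xi_1\le\tfrac{U+1}2,\qquad\xi_2\le-\tfrac{2R+1}4 .$$
It follows that $R+\frac12\le-2\xi_2<t<2\xi_1\le U+1$. Also $\xi_1>0$ and $\xi_2>-Q$, so the prices in the last row of Table 1 are positive and that row is attained. By (5), its value exceeds $-\rho(t)$. This contradicts the optimality of a reaction that serves neither customer. □

**Theorem 10.** *For every fixed $k\ge2$, deciding whether $\mathrm{OPT}>T$ for a given rational $T$ is $\Sigma_2^p$-hard under every selection rule, even with no opening costs. Under the optimistic or the pessimistic rule the problem is $\Sigma_2^p$-complete, and it remains in $\Sigma_2^p$ for arbitrary $k$ and opening costs.*

**Proof.** The construction takes polynomial time, so Lemmas 8 and 9 give hardness.

For membership we use a theorem of Sontag (1985). Let $\varphi$ be a Boolean combination of linear inequalities with rational coefficients, in vectors $u,v$ of real variables. Then deciding whether $\exists u\,\forall v\ \varphi(u,v)$ holds is in $\Sigma_2^p$.

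Let a vector $w$ list an opening indicator and a price for each site of B, and each customer's payments to the two firms. A quantifier-free linear formula $\psi(\alpha,w)$ of polynomial size says that the indicators are $0$ or $1$ and that Assumptions 1–3 hold. It contains, for each customer, a disjunction over the facility chosen. The utilities $u_A(w)$ and $u_B(w)$ are linear in $w$. The optimistic question is
$$\exists\alpha,w\ \forall w':\quad\psi(\alpha,w)\ \wedge\ u_A(w)>T\ \wedge\ \big[\psi(\alpha,w')\Rightarrow u_B(w')\le u_B(w)\big].$$
For the pessimistic question, add the condition that $\psi(\alpha,w')$ and $u_B(w')=u_B(w)$ imply $u_A(w')>T$. □

### 6.3. Problem 2 with $c_b=0$: approximation

We reduce from SUBSET SUM, which is $\mathcal{NP}$-complete (Garey & Johnson, 1979). We are given positive integers $q_1,\dots,q_{K-1}$ of total $W$, and an integer $v$ with $0<v<W$. In this subsection $S$ is the set of their subset sums and $\rho$ is the distance to $S$. The question is whether $v\in S$.

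Choose an integer $h\ge K$ with $H:=H_h\ge3$, and set
$$N=\lceil hH^2\rceil,\quad M=N-K,\quad e=\frac1{2N},\quad d=\frac2N,\quad\eta=\frac1H+\frac{3h}N,$$
$$\tau_1=0,\qquad\tau_{j+1}=\frac1N\Big(1+\frac{H_j}H\Big)\quad(j=1,\dots,h).$$
Note that $\tau_{h+1}=d$. The instance is as follows.

- Firm A has a site $a_1=0$, whose price we call $\alpha$.
- Firm B has a free site $o$ at $-e$, where $N$ customers stand.
- There are $h$ *inner* customers, the $i$th at $(d+\tau_i)/2$.
- A capped link with $P=2$ has its left end at $d$. Its items have $g_i=q_i$ for $i<K$, and $(q_K,g_K)=(2W-v,\,3W-v)$. Two offsets equal $-2W-1$ and the other $M-2$ equal $-W-1$.

There are $n=2N+h$ customers. Put $\Gamma(u)=D(u-1)-3W$, a non-decreasing function. Up to a constant, which we drop from all utilities, the link yields
$$V(x)=Nx-\Gamma(x-y+1).$$

**Lemma 11.** *We have $\Gamma(0)=0$, and $\Gamma$ is 2-Lipschitz on $(-\infty,0]$. If $v\in S$, it is 2-Lipschitz on $(-\infty,2]$. If $v\notin S$, then $\Gamma(u)=Mu$ on $[0,1/M]$.*

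**Proof.** Let
$$D_0(t)=\min_{\sigma\in S}\{\sigma+2(t-\sigma)_++(M-2)(t-W-\sigma)_+\}.$$
For $t\le2W$, the last term vanishes at a nearest $\sigma$, so $D_0(t)=t+\rho(t)$. For $t\ge2W$, the best choice is $\sigma=W$, so $D_0(t)=3W+M(t-2W)$. Separating the cases $z_K=0$ and $z_K=1$ gives
$$\Gamma(u)=\min\{D_0(2W+u)-3W,\ D_0(v+u)-v\}.$$
Both terms are 2-Lipschitz for $u\le0$. For $0\le u\le2$ we get $\Gamma(u)=\min\{Mu,\ u+\rho(v+u)\}$. The second term is at most $2u$ if $v\in S$, and at least $\rho(v)\ge1$ otherwise. □

Firm A can sell only at $a_1$, and only to inner customers. For inner customer $i$, the left end of the link is at least as cheap as $a_1$ exactly when $x\le\alpha+\tau_i$. Site $o$ is at least as cheap as $a_1$ for that customer exactly when $\pi_o\le\alpha-e$.

If $\alpha+d\le2$, the prices $\pi_o=\alpha+e$ and $x=\alpha+\tau_{j+1}$ extend to a regular reaction of utility
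$$G_j=N(\alpha+e)+(h-j)(\alpha+\tau_{j+1})+V(\alpha+\tau_{j+1}),\qquad j=0,\dots,h.$$

**Lemma 12.** *Let an optimal reaction leave $m\ge1$ customers to A. If $m\ge2$ or $v\in S$, then $m\alpha\le\eta$.*

**Proof.** The customers of A are the first $m$ inner ones. We have $\alpha-e<\pi_o\le\alpha+e$ and $x\le\alpha+\tau_{m+1}$, so the optimal utility is at most $G_m$.

If $\alpha>e$, lowering $\pi_o$ to $\alpha-e$ loses at most $2eN=1$ and gains at least $\alpha-e$. Hence $\alpha\le1+e$, and so $\alpha+d\le2$.

Let $m\ge2$. Optimality gives $G_m\ge G_{m-1}$. Since $V$ has slope at most $N$,
$$\alpha\le(N+h)(\tau_{m+1}-\tau_m)=\frac{1+h/N}{mH}.$$
Thus $m\alpha\le\eta$.

Now let $m=1$ and $v\in S$. As $e<\eta$, we may assume $\alpha>e$. The prices $\pi_o=\alpha-e$ and $x=\alpha+d$ extend to a regular reaction in which $o$ serves all inner customers. Therefore
$$(N+h)(\alpha-e)+V(\alpha+d)\le G_1.$$
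Since $y\ge1$, Lemma 11 applies and gives
$$V(\alpha+d)-V(\alpha+\tau_2)\ge(N-2)(d-\tau_2)\ge1-\frac1H-\frac2N .$$
Combining the two inequalities yields $\alpha\le\frac1H+\frac2N+he+(h-1)\tau_2\le\eta$. □

**Lemma 13.** *If $v\in S$, then $\mathrm{OPT}>0$. If $v\notin S$, then $\mathrm{OPT}\ge1-4h/N$.*

**Proof.** Take $\alpha=e/2$ if $v\in S$, and $\alpha=1-4h/N$ otherwise. Set $y=\alpha+\tau_2+1$. We show that B earns less than $G_1$ if it serves the first inner customer.

If that customer buys at the link, the utility is at most $G_0$. Since $\Gamma$ is 2-Lipschitz on $(-\infty,0]$,
$$G_1-G_0\ge(N-2)\tau_2-\alpha\ge1-\frac2N-\alpha>0.$$

If it buys at $o$, then $0\le\pi_o\le\alpha-e$, so we are in the case $v\notin S$. As $d-\tau_2\le1/N\le1/M$, Lemma 11 gives
$$V(\alpha+d)=V(\alpha+\tau_2)+K(d-\tau_2).$$
The utility is at most $N(\alpha-e)+h(\alpha+d)+V(\alpha+d)$. Subtracting $G_1$ leaves at most
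$$-1+\alpha+hd+\frac KN\le-1+\alpha+\frac{3h}N<0.$$
So the first inner customer buys from A in every optimal reaction. □

**Theorem 14.** *Fix $k\ge2$, $0<\varepsilon<1$ and any selection rule. Unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm approximates Problem 2 within $(1-\varepsilon)\ln n$ for all large $n$, even with no opening costs. This holds whether the algorithm must return prices or an estimate of $\mathrm{OPT}$.*

**Proof.** By Lemmas 12 and 13, $0<\mathrm{OPT}\le\eta$ if $v\in S$, and $\mathrm{OPT}\ge1-4h/N$ otherwise. The ratio of these bounds is at least
$$\frac{H^2-4}{H+3}\ge H-3.$$
Also $n\le3hH^2$, so $\ln n\le H+\ln(3H^2)$. Take $h$ to be the larger of $K$ and a suitable constant depending on $\varepsilon$. The instance then has polynomial size, and $H-3>(1-\varepsilon)\ln n$. This proves the claim for estimates.

Suppose the algorithm returns prices. If $v\in S$, their revenue is positive, so $\alpha\le\eta$ by Lemma 12. If $v\notin S$, their revenue exceeds $\eta$. Lemma 12 then forces $m=1$, so $\alpha>\eta$. The returned price at $a_1$ thus decides SUBSET SUM. □

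### 6.4. Problem 2 with $c_b\ge0$

We return to SUBSET-SUM-INTERVAL, with $S,\rho,R,U,Q,\mu$ as in Section 6.2. Set
$$f=\mu+3,\qquad\tau=\mu Q+2f-R-\tfrac52,\qquad d=\tau+Q+1.$$
Since $\mu Q-R\ge3$, we have $\tau>2f$ and $d>2f+2$. The instance is as follows.

- Firm A has a site $a_1=0$, whose price we call $\alpha$.
- Customer 1 is at $f+\frac12$, and customer 2 is at $(\tau+d)/2$.
- Firm B has a site $b=f+1$, with opening cost $2$.
- A capped standard link with $\omega=\tau-U-1$ and $P=d+2$ has its left end at $d$.

Firm A can sell only at $a_1$, and only to customers 1 and 2. If it serves customer 2, it also serves customer 1, who lies between $a_1$ and customer 2.

Drop the term $C_0+\omega+y$ from all utilities. By (6), the link yields $V(x)=\mu x-\rho(x-y-\omega)$. Define
$$\begin{aligned}G_0&=V(\alpha+\tau)+(\alpha+\tau),\\G_1&=V(\alpha+\tau-1)+(\alpha+\tau-1)+(\alpha+f)-2,\\G_2&=V(\alpha+d-1)+2(\alpha+f)-2.\end{aligned}$$
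Let $t=\alpha+U+1-y$, so that $t\le\alpha+U$. Substitution gives
$$G_1-G_0=\alpha+\rho(t)-\rho(t-1),\qquad G_2-G_0=\alpha+R+\tfrac12+\rho(t)-\rho(t+Q).\tag{7}$$

**Lemma 15.** *(i) If $\alpha\le2$, Firm B can earn each of $G_0,G_1,G_2$.*

*(ii) If an optimal reaction leaves customer 1 to A, then $\alpha\le2$ and its utility is at most $G_0$.*

*(iii) If $\alpha\le1$ and an optimal reaction serves customer 1, its utility is at most $\max\{G_1,G_2\}$.*

**Proof.** (i) For $G_0$, keep $b$ closed and take $x=\alpha+\tau$. Customer 2 then buys at the link. For $G_1$ and $G_2$, open $b$ at price $\alpha+f$, which attracts customer 1. With $x=\alpha+\tau-1$, customer 2 is indifferent between $b$ and the link, and pays the higher price $x$. With $x=\alpha+d-1$, it buys at $b$. All three reactions are regular.

(ii) Here $\kappa(f+\frac12)=\alpha+f+\frac12$, so $\alpha+f\le\kappa(b)\le\alpha+f+1$. Open $b$ if necessary, as in Proposition 1, and discount all sites by $1$. Customer 1 now pays B at least $\alpha+f-1$. Each of the other $\mu+2$ customers pays at most $1$ less. Optimality gives $\alpha+f-1\le(\mu+2)+2$, that is, $\alpha\le2$.

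If customer 2 buys at the link in the optimal reaction, then $x\le\alpha+\tau$, and the utility is at most $G_0$. Otherwise it buys from A, or at $b$ for at most $\alpha+f+1$. The utility is then at most $V(\alpha+d)+\alpha+f-1$. Since $V$ is $(\mu+1)$-Lipschitz, this is at most $G_2-\alpha-1$, which contradicts (i).

(iii) Serving customer 1 at the link would require $x\le\alpha+2f+1-d<0$. So it buys at $b$, and $\pi_b\le\alpha+f$. If customer 2 buys at the link, comparison with $b$ gives $x\le\alpha+\tau-1$, and the utility is at most $G_1$. Otherwise it buys at $b$. Regularity then gives $x\le\alpha+d-1$, and the utility is at most $G_2$. □

**Theorem 16.** *For every fixed $k\ge2$ and every selection rule, it is $\Sigma_2^p$-hard to distinguish $\mathrm{OPT}\ge\frac14$ from $\mathrm{OPT}=0$, even if only one site has a positive opening cost. Under the optimistic or the pessimistic rule, deciding whether $\mathrm{OPT}>0$ is $\Sigma_2^p$-complete.*

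**Proof.** For a positive instance, take $\sigma$ from (4), $\alpha=\frac14$ and $y=U+\frac54-\sigma\ge1$. Then $t=\sigma$ and $\rho(t+Q)=\sigma$. By (7), $G_1-G_0=-\frac34$ and $G_2-G_0\le-\frac14$. By Lemma 15(i) and (iii), every optimal reaction leaves customer 1 to A. So $\mathrm{OPT}\ge\frac14$.

Conversely, suppose A earns a positive amount. Then $\alpha>0$ and A serves customer 1. By Lemma 15(i) and (ii), $G_1\le G_0$ and $G_2\le G_0$. The first inequality gives
$$0<\alpha\le\rho(t-1)-\rho(t)\le1,$$
and hence $t\le U+1$.

The second gives $\rho(t+Q)-\rho(t)>R+\frac12$. Now $\rho(t+Q)\le|t|$ because $Q\in S$, and $\rho(t)=|t|$ for $t\le0$. It follows that $t>R+\frac12$. So (5) fails at $t$, and the instance is positive.

Membership in $\Sigma_2^p$ follows from Theorem 10 with $T=0$. □

In particular, when opening costs are allowed, $\mathrm{OPT}$ cannot be estimated in polynomial time within any finite factor unless $\mathcal P=\mathcal{NP}$. An $\mathcal{NP}$ oracle does not help unless the polynomial hierarchy collapses.

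## 7. Conclusions

The boundary that Arbib et al. found between one and two leader facilities separates polynomial time from $\Sigma_2^p$-completeness in the full game. Beyond that boundary, approximability depends on opening costs. If there are none, pricing one well-chosen facility achieves a ratio $O(\log n)$ for fixed $k$, and this order is best possible for $k\ge2$ unless $\mathcal P=\mathcal{NP}$. A single opening cost makes it $\Sigma_2^p$-hard even to recognize a positive optimum.

Two questions are left open. Our bounds on the ratio differ by a factor of about $k$, and we do not know whether $O(\log n)$ is attainable when $k$ is part of the input. The complexity of the leader's problem with positions written in unary is also not settled here.

## References

Arbib, C., Pınar, M. Ç., & Tonelli, M. (2020). Competitive location and pricing on a line with metric transportation costs. *European Journal of Operational Research, 282*, 188–200.

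Böhnlein, T., Schaudt, O., & Schauer, J. (2023). Stackelberg packing games. *Theoretical Computer Science, 943*, 16–36.

Briest, P., Hoefer, M., & Krysta, P. (2012). Stackelberg network pricing games. *Algorithmica, 62*, 733–753.

Caprara, A., Carvalho, M., Lodi, A., & Woeginger, G. J. (2014). A study on the computational complexity of the bilevel knapsack problem. *SIAM Journal on Optimization, 24*(2), 823–838.

Davydov, I., Kochetov, Y., & Plyasunov, A. (2014). On the complexity of the $(r|p)$-centroid problem in the plane. *TOP, 22*(2), 614–624.

Eggermont, C., & Woeginger, G. J. (2013). Motion planning with pulley, rope, and baskets. *Theory of Computing Systems, 53*(4), 569–582.

Garey, M. R., & Johnson, D. S. (1979). *Computers and intractability*. Freeman.

Grüne, C., Henke, D., Rotenberg, E., & Wulf, L. (2026). The complexity of Stackelberg pricing games. *Proceedings of ESA 2026*, LIPIcs 388, article 141.

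Guruswami, V., Hartline, J. D., Karlin, A. R., Kempe, D., Kenyon, C., & McSherry, F. (2005). On profit-maximizing envy-free pricing. *Proceedings of SODA 2005*, 1164–1173.

Hotelling, H. (1929). Stability in competition. *The Economic Journal, 39*(153), 41–57.

Jeroslow, R. G. (1985). The polynomial hierarchy and a simple model for competitive analysis. *Mathematical Programming, 32*(2), 146–164.

Kononov, A. V., Panin, A. A., & Plyasunov, A. V. (2019). A bilevel competitive location and pricing model with nonuniform split of demand. *Journal of Applied and Industrial Mathematics, 13*(3), 500–510.

Panin, A. A., & Plyasunov, A. V. (2014). On complexity of bilevel problems of location and pricing. *Diskretnyi Analiz i Issledovanie Operatsii, 21*(5), 54–66.

Sontag, E. D. (1985). Real addition and the polynomial hierarchy. *Information Processing Letters, 20*(3), 115–120.

Sugishita, N., & Carvalho, M. (2026). On the computational complexity of bilevel integer linear programming. arXiv:2607.15369.

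Vinci, C., & Bilò, V. (2014). On the Stackelberg fuel pricing problem. *CEUR Workshop Proceedings, 1231*.
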